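# Lookahead Can Reverse the Implicit Bias of Sharpness-Aware Minimization: From the Largest Hessian Eigenvalue to the Smallest

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-batch Sharpness-Aware Minimization (SAM) drifts along a manifold of minimizers so as to reduce the largest Hessian eigenvalue. Sharpness-Aware Lookahead (SALA) wraps $k$ SAM steps in an outer interpolation with step $\alpha$, and existing theory treats $\alpha$ as a dial between speed and stability. We ask whether it also changes which sharpness is minimized, and prove that it does. For odd $k\ge3$ and small $\alpha$, under an explicit overshoot condition and a spectral gap, the drift of full-batch SALA puts weight $(k-1)/k$ on the *smallest* nonzero eigenvalue. This holds from an open set of initializations, and from almost every initialization in the basin if the learning rate decays slightly within each inner loop. The largest eigenvalue and the trace can then both increase. When $k\equiv1\pmod 4$, any simple nonzero eigenvalue can be selected from a suitable start. We also find the sharp threshold on $\alpha$ above which SAM's top-eigenvector oscillation survives lookahead. It is $0$ for even $k$ and $2/5$ for $k=3$, and it tends to $1-1/\sqrt2$ along odd $k$.

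## 1 Introduction

An over-parameterized model has many minimizers, and the optimizer decides which one is returned. SAM (Foret et al., 2021) is designed to return a flat one. It is derived from the problem

$$\min_{w\in\mathbb R^d}\ \max_{\|v\|\le\rho}F(w+v),$$

where $F$ is the empirical risk and $\rho$ is the perturbation radius. Near a manifold of minimizers, full-batch SAM oscillates along the top Hessian eigenvector. This oscillation produces a slow descent of the top eigenvalue (Bartlett et al., 2023; Wen et al., 2023).

SALA combines SAM with the lookahead mechanism of Zhang et al. (2019); see Tan et al. (2024) and Yu et al. (2024). For $T$ outer iterations on $n$ samples, Anonymous (2026) gives a generalization bound of order $T^\alpha\log T/n$ and an optimization bound of order $k(Tk)^{1-2\alpha}$. These bounds suggest that reducing $\alpha$ gives a slower and steadier SAM. They do not say whether the method still prefers the same minimizers, which leads to our question.

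*Which sharpness does Sharpness-Aware Lookahead minimize?*

The answer depends on $\alpha$ and on the parity of $k$. Our contributions, all for full-batch gradients, are as follows.

- **Reversal of the bias.** For odd $k\ge3$ and small $\alpha$, SALA can lock $k-1$ of its $k$ perturbations onto the eigenvector of the smallest nonzero eigenvalue. For $k\equiv1\pmod4$, the same is true of every simple nonzero eigenvalue (Theorem 3.1).
- **An end-to-end guarantee.** Under a spectral gap, the lock on the smallest eigenvalue is reached from initializations that do not depend on the hyperparameters (Theorem 3.3). With a slight inner-loop decay, it is reached from almost all of them (Corollary 3.4).
- **A sharp threshold.** We compute the value $\alpha_k$ above which the top-eigenvector oscillation is stable for every spectrum, and below which it is not (Theorem 3.6).

### 1.1 Related Works

**Lookahead Optimizer.** Zhou et al. (2021) and Li & Lei (2025) bound the excess risk of SGD-based lookahead. Khaled et al. (2025) and Agarwala (2026) study how the outer learning rate trades progress against noise. Combinations with SAM appear in Tan et al. (2024), Yu et al. (2024), Mordido et al. (2024) and Anonymous (2026). To our knowledge, the drift of SALA among minimizers has not been determined before.

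**Implicit Bias of SAM.** The closest works are Bartlett et al. (2023) and Wen et al. (2023). The first proves convergence to a two-cycle on quadratics and identifies the resulting drift. The second proves that full-batch SAM follows the gradient flow of the top eigenvalue, and that SAM with batch size one follows that of the trace. Wen et al. also show that the *explicit* objective $F(w+\rho\nabla F/\|\nabla F\|)$ favors the smallest nonzero eigenvalue, although SAM itself does not. We show that lookahead can produce this second bias using only ordinary SAM steps. Moon et al. (2026) find a different reversal, toward minor features, for SAM on diagonal networks with logistic loss.

We borrow the manifold framework from Li et al. (2022), Arora et al. (2022) and Wen et al. (2023). The rescaling of the gradient and the use of invariant sets for normalized steps follow the last two papers and Bartlett et al. (2023). The limiting differential inclusion is in the sense of Filippov (1988). The new ingredients are a trapping region defined through the *last* inner gradient and a parity argument that carries the iterates through the discontinuities of the inner loop.

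## 2 Preliminaries

### 2.1 Sharpness and Drift on a Manifold of Minimizers

**Assumption 2.1.** *The loss $F:\mathbb R^d\to\mathbb R$ is $C^\infty$. The set $\Gamma$ is a smooth embedded submanifold of local minimizers of codimension $m$, where $2\le m<d$. The Hessian $H(p)=\nabla^2F(p)$ has rank $m$ at every $p\in\Gamma$.*

We assume this throughout and fix a compact set $K\subset\Gamma$. Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the nonzero eigenvalues of $H$. Let $\Pi(p)$ be the orthogonal projection onto the tangent space $\ker H(p)$, and let $\pi$ be the nearest-point projection onto $\Gamma$, which is smooth near $K$.

We call $\lambda_j$ *simple* if it is a simple eigenvalue throughout $\Gamma$ and a smooth unit eigenvector field $e$ has been chosen. Near a point where $\lambda_j$ has multiplicity one, this can be arranged by shrinking $\Gamma$. Either sign of $e$ may be chosen. Put

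$$G_p(u)=\Pi(p)\,\nabla^3F(p)[u,u].$$

First-order eigenvalue perturbation gives $G_p(\pm e)=\nabla_\Gamma\lambda_j(p)$, the gradient of $\lambda_j$ along $\Gamma$.

Let $\mathcal B$ be the set of points outside $\Gamma$ whose gradient flow converges to a point $\Phi(w)\in\Gamma$. The following standard observation is proved in Appendix A.1.

**Lemma 2.2.** *Let $\lambda_m$ be simple, with eigenvector $e$. Let $\mathcal B^\pm$ consist of the points $w\in\mathcal B$ along whose gradient flow $\nabla F/\|\nabla F\|\to\pm e(\Phi(w))$. Both sets are open and accumulate at every point of $\Gamma$. Together they cover $\mathcal B$ up to a null set.*

### 2.2 Sharpness-Aware Lookahead Algorithm

We study the full-batch form of the algorithm in Anonymous (2026), with inner learning rates

$$\eta_\tau=(1-\tau\varepsilon)\eta,\qquad \tau=0,\dots,k-1,\qquad \varepsilon\ge0.$$

The choice $\varepsilon=0$ is a constant learning rate. We write $h=\eta+\rho+\varepsilon$.

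**Algorithm 1** (Full-batch SALA). Given $w_0$, $\eta,\rho>0$ and $\alpha\in(0,1]$, repeat for $t=0,1,\dots$:

1. Set $v_{0,t}=w_t$.
2. For $\tau=0,\dots,k-1$, set
$$u_{\tau,t}=\frac{\nabla F(v_{\tau,t})}{\|\nabla F(v_{\tau,t})\|},\qquad v_{\tau+1,t}=v_{\tau,t}-\eta_\tau\nabla F(v_{\tau,t}+\rho u_{\tau,t}),$$
with $u_{\tau,t}=0$ if the gradient vanishes.
3. Set $w_{t+1}=(1-\alpha)w_t+\alpha v_{k,t}$.

**Definition 2.3.** *With $p_t=\pi(w_t)$, the drift $D_t$ is defined by*

$$p_{t+1}=p_t-\tfrac12\alpha k\eta\rho^2D_t.$$

In this normalization, the known behavior of SAM reads $D_t\approx\nabla_\Gamma\lambda_1$.

**Assumption 2.4** (Overshoot). *For a simple eigenvalue $\lambda=\lambda_j$ with eigenvector $e$, and a fixed $\kappa>0$,*

$$\gamma:=\varepsilon\lambda^2+\rho\lambda\nabla^3F[e,e,e]-\eta\lambda^3\ \ge\ \kappa h\qquad\text{on }K.$$

The quantity $\gamma$ measures by how much the first of two opposite SAM steps along $e$ exceeds the second. There are two simple ways to satisfy the assumption, each with a constant $C$ depending on $F$ and $K$.

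- If $\varepsilon=0$, it suffices that $\nabla^3F[e,e,e]>0$ on $K$ and $\rho\ge C\eta$. Locally, positivity holds for one sign of $e$ whenever this derivative is nonzero.
- If $\varepsilon\ge C(\eta+\rho)$, it holds for both signs of $e$, whatever the third derivative.

## 3 Main Results

Constants, including those in $O(\cdot)$, may depend on $F,K,k,\kappa$. They never depend on $\eta,\rho,\varepsilon$ or $t$, and in Section 3.1 they do not depend on $\alpha$. Proofs are in Appendix A.

### 3.1 Implicit Bias of SALA with a Small Outer Step

**Theorem 3.1.** *Let $k\ge3$ be odd, and let $\lambda_j$ be simple with eigenvector $e$. Suppose that $j=m$ or $k\equiv1\pmod4$. There are $c,\delta_0>0$ with the following property. Let Assumption 2.4 hold, and let $h\le c$, $\alpha\le c\,h^{(k+1)/2}$, $p_0\in K$ and $\|w_0-p_0\|\le c$. Suppose also that*

$$\Big\|\frac{\nabla F(w_0)}{\eta\rho}-\delta_0e(p_0)\Big\|\le c.\tag{1}$$

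*Then, from some iteration $t_0=O(1/\alpha)$ until $p_t$ first leaves $K$,*

$$\|w_t-p_t\|=O(\eta\rho h),\qquad u_{\tau,t}=(-1)^\tau e(p_t)+O(h)\quad(0\le\tau\le k-2),$$

*and*

$$D_t=\frac{k-1}{k}\nabla_\Gamma\lambda_j(p_t)+\frac1kG_{p_t}(u_{k-1,t})+O(h).\tag{2}$$

**Remark 3.2.** Here is the mechanism, informally. Write $k=2q+1$, and let $y$ be the component of $\nabla F/(\eta\rho)$ along $e$. Each pair of SAM steps changes $y$ by $-\gamma$. The last, unpaired step has size $\lambda^2$, so the outer update is roughly

$$y\mapsto y-\alpha\lambda^2\operatorname{sign}(y-q\gamma).$$

The slow weights therefore settle near a point whose $(k-1)$-th SAM iterate is a minimizer. The first $k-1$ steps amplify errors orthogonal to $e$, but the last step is normalized and turns the amplified error into a bounded correction. Along the $i$-th eigenvector, this correction is restoring when $(\lambda_i^2/\lambda_j^2-1)^q>0$. This holds for all $i\ne j$ exactly when $j=m$ or $q$ is even.

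Condition (1) requires a start close to $\Gamma$. Our main theorem shows that SALA gets there by itself.

**Theorem 3.3.** *Let $k\ge3$ be odd, and let $\lambda_m$ be simple with eigenvector $e$. Fix $w_0\in\mathcal B^+$ such that $p_\infty=\Phi(w_0)$ lies in the relative interior of $K$ and*

$$\lambda_{m-1}(p_\infty)>\sqrt{k-1}\,\lambda_m(p_\infty).\tag{3}$$

*For every $\zeta>0$ there is $h_0>0$ with the following property. Let Assumption 2.4 hold for $\lambda_m$, let $h\le h_0$, and let $\alpha\le c\,h^{(k+1)/2}$ with $c$ from Theorem 3.1. Then there is an iteration*

$$t_0=O\Big(\frac{\log(1/\rho)}{\alpha\eta}\Big)\qquad\text{with}\qquad\|w_{t_0}-p_\infty\|\le\zeta,$$

*from which the conclusions of Theorem 3.1 hold with $j=m$ until $p_t$ next leaves $K$. Both $h_0$ and the constant in $t_0$ may depend on $w_0$ and $\zeta$.*

**Corollary 3.4.** *Let $k\ge3$ be odd, let $\lambda_m$ be simple, and suppose that (3) holds throughout $K$. Replace Assumption 2.4 by $\varepsilon\ge C(\eta+\rho)$ for a sufficiently large constant $C$. Then Theorem 3.3 holds, with one of the two signs of $e$, for almost every $w_0\in\mathcal B$ such that $\Phi(w_0)$ is in the relative interior of $K$.*

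**Remark 3.5.** Moving a unit distance along $\Gamma$ takes at least order $1/(\alpha\eta\rho^2)$ iterations. The time $t_0$ is a fraction $O(\rho^2\log(1/\rho))$ of this, so (2) governs essentially the whole drift in $K$. We do not identify the last direction $u_{k-1,t}$. Its contribution has norm at most $\max_K\|\nabla^3F\|/k$.

### 3.2 Byproduct: The Threshold for Retaining SAM's Bias

Set $\alpha_k=0$ for even $k$. For $k=2q+1\ge3$, let $\alpha_k$ be the unique root in $(0,1)$ of

$$\Big(1+\frac1k\Big)^{q+1}\Big(1-\frac1k\Big)^q(1-\alpha)^k=\begin{cases}\alpha^{q+1}(2-\alpha)^q,&q\text{ odd},\\ \alpha^q(2-\alpha)^{q+1},&q\text{ even}.\end{cases}\tag{4}$$

Put $\bar\alpha=\alpha$ for odd $k$ and $\bar\alpha=1$ for even $k$.

**Theorem 3.6.** *Let $k\ge2$, and let $\lambda_1$ be simple with eigenvector $e$. If $k$ is even, take $\varepsilon=0$. Constants here may depend on $\alpha$.*

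*(a) Fix $\alpha\in(\alpha_k,1]$ and $\kappa>0$. There is $c>0$ with the following property. Suppose that $h\le c$, $\eta\ge\kappa h$ and $\rho\max_K|\nabla^3F[e,e,e]|\le c\eta$. Suppose also that $p_0\in K$, $\|w_0-p_0\|\le c$ and*

$$\Big\|\frac{\nabla F(w_0)}{\eta\rho}-\frac{\bar\alpha}{2}\lambda_1(p_0)^2e(p_0)\Big\|\le c.$$

*Then $D_t=\nabla_\Gamma\lambda_1(p_t)+O(h)$ from some iteration $t_0=O(\log(1/h))$ until $p_t$ first leaves $K$.*

*(b) Fix odd $k$ and $\alpha\in(0,\alpha_k)$. There is a nonempty open interval $I\subset(0,1)$ with the following property. On every convex quadratic with simple $\lambda_1$ and some $\lambda_i/\lambda_1\in I$, the two-cycle $\nabla F(w_t)/(\eta\rho)=\pm(\alpha\lambda_1^2/2+O(h))e$ is linearly unstable for all small $h$.*

*Moreover, $\alpha_3=2/5$, $\alpha_5\approx0.2315$, and $\alpha_k\to1-1/\sqrt2$ along odd $k$.*

**Remark 3.7.** These thresholds lie in the range used in practice. The experiments of Anonymous (2026) take $k=5$ and $\alpha\in\{0.1,0.3,0.5,0.7,1\}$, on both sides of $\alpha_5$. For $k=5$ and $\alpha=0.1$, any eigenvalue in $[0.46\lambda_1,0.94\lambda_1]$ destabilizes the full-batch cycle.

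## 4 Impact of Lookahead

### 4.1 A Worked Example

Consider

$$F(y_0,y_1,y_2)=\tfrac12(9-2y_0)y_1^2+\tfrac12(2+y_0)y_2^2+2y_2^3,$$

with $\Gamma=\{(y_0,0,0):|y_0|<2\}$ and $K=\Gamma\cap\{|y_0|\le1\}$. Here $\lambda_1=9-2y_0$, $\lambda_2=2+y_0$, and the trace is $11-y_0$. For $\|u\|\le1$, the $y_0$-component of $G_p(u)$ lies in $[-2,1]$.

Take a small constant learning rate and $\rho=\eta$. Along the positive $y_2$-axis, $\gamma=\eta\lambda_2(12-\lambda_2^2)\ge9\eta$ on $K$. Along the $y_1$-axis the third derivative vanishes. Condition (3) holds on $K$ for $k=5$. Hence Theorems 3.3 and 3.6 both apply, and they give opposite motions.

**(1) Flattening.** Let $k=5$ and $\alpha>\alpha_5$, which includes plain SAM, or let $k=4$ with any fixed $\alpha$. Started as in Theorem 3.6(a), SALA has drift $-2+O(h)$. It moves to $y_0=1$, the flattest point of $K$.

**(2) Sharpening.** Let $k=5$ and $\alpha\le ch^3$. From a fixed open set of initializations, SALA has drift at least $\frac45-\frac25-O(h)>0$. It moves to $y_0=-1$, where both the top eigenvalue and the trace are largest on $K$.

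### 4.2 The Roles of $\alpha$ and $k$

**Table 1.** Quantities descended along $\Gamma$, under the hypotheses of each result.

| Algorithm | Reference | Quantity |
|---|---|---|
| Full-batch SAM | Bartlett et al. (2023); Wen et al. (2023) | $\lambda_1$ |
| SAM, batch size one | Wen et al. (2023) | Trace |
| SALA, $\alpha>\alpha_k$, local start | Theorem 3.6 | $\lambda_1$ |
| SALA, odd $k$, small $\alpha$, fixed start | Theorem 3.3 | $\lambda_m$, with weight $\frac{k-1}k$ |
| SALA, $k\equiv1\pmod4$, small $\alpha$, local start | Theorem 3.1 | Any simple $\lambda_j$, with weight $\frac{k-1}k$ |

For $k=1$, SALA is exactly SAM with learning rate $\alpha\eta$. For odd $k\ge3$, this equivalence fails at leading order in the drift. The example also shows that changing $k$ by one can matter more than the total number of steps $Tk$ suggests.

## 5 Conclusion

Lookahead can change the sharpness that SAM minimizes from the largest nonzero Hessian eigenvalue to the smallest. Our results concern full-batch gradients. The reversal is proved for $\alpha\le ch^{(k+1)/2}$, which is far below common choices, whereas the top-eigenvector cycle can lose stability as soon as $\alpha<\alpha_k$. The drift between these two ranges, the case $\gamma\le0$, and the effect of minibatch noise remain open.

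## References

- A. Agarwala. High dimensional theory of two-phase optimizers. arXiv:2603.26954, 2026.
- Anonymous. Unveiling Lookahead's potential in sharpness-aware minimization: Convergence and generalization revisited. Under review, 2026.
- S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.
- P. L. Bartlett, P. M. Long, and O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. *JMLR*, 2023.
- A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
- P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Springer, 1977.
- A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, and M. Zaheer. Understanding outer optimizers in local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.
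- K. Li and Y. Lei. Generalization and optimization of SGD with Lookahead. arXiv:2509.15776, 2025.
- Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- C. Moon, D. Si, and C. Yun. Minor first, major last: A depth-induced implicit bias of sharpness-aware minimization. arXiv:2603.08290, 2026.
- G. Mordido, P. Malviya, A. Baratin, and S. Chandar. Lookbehind-SAM: k steps back, 1 step forward. *ICML*, 2024.
- C. Tan, J. Zhang, J. Liu, and Y. Gong. Sharpness-aware Lookahead for accelerating convergence and improving generalization. *IEEE TPAMI*, 2024.
- K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? *ICLR*, 2023.
- R. Yu, Y. Zhang, and J. Kwok. Improving sharpness-aware minimization by Lookahead. *ICML*, 2024.
- M. R. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: k steps forward, 1 step back. *NeurIPS*, 2019.
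- P. Zhou, H. Yan, X. Yuan, J. Feng, and S. Yan. Towards understanding why Lookahead generalizes better than SGD and beyond. *NeurIPS*, 2021.

## A Proofs of the Main Results

### A.1 Lemmas and Definitions

Consider one outer iteration from $w=v_0$ to $w^+$, and drop the index $t$. A superscript $+$ denotes a quantity at the next outer iteration. Put

$$x_\tau=\frac{\nabla F(v_\tau)}{\eta\rho},\qquad R_\tau=\|x_\tau\|,\qquad\text{so that}\quad x_\tau=R_\tau u_\tau.$$

Unless stated otherwise, $H,\Pi,e,\lambda,\gamma$ and $\nabla^3F$ are evaluated at $p=\pi(w)$. We write

$$A=H^2,\qquad a=\lambda^2,\qquad P=I-ee^\top,\qquad N=\operatorname{range}H,\qquad \psi=\nabla^3F[e,e,e].$$

For $v$ near a compact part of $\Gamma$, Taylor's theorem gives $\nabla F(v)=H(\pi v)(v-\pi v)+O(\|v-\pi v\|^2)$. Since $\Pi$ is smooth, it follows that for nearby $p\in\Gamma$,

$$\|\nabla F(v)\|\asymp\|v-\pi v\|,\qquad\|\Pi(p)\nabla F(v)\|=O(\|v-p\|\,\|\nabla F(v)\|).\tag{5}$$

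**Lemma A.1.** *Let $w$ be near $K$ with $\|x_0\|$ bounded. For small $h$, we have $\|v_\tau-p\|=O(\eta\rho)$ and $\|\Pi u_\tau\|=O(\eta\rho)$. Moreover,*

$$\frac{v_{\tau+1}-v_\tau}{\eta\rho}=-(1-\tau\varepsilon)\Big(Hu_\tau+\eta x_\tau+\frac\rho2\nabla^3F[u_\tau,u_\tau]\Big)+O(\rho h),\tag{6}$$

$$x_{\tau+1}=x_\tau-(1-\tau\varepsilon)Au_\tau-\eta Hx_\tau-\frac\rho2H\nabla^3F[u_\tau,u_\tau]+O(h^2),\tag{7}$$

$$x_0^+=x_0+\alpha\big(x_k-x_0+O(\eta\rho)\big),\qquad D=\frac1k\sum_{\tau=0}^{k-1}G_p(u_\tau)+O(h).\tag{8}$$

*Proof.* Each inner step has length $O(\eta\rho(1+\eta R_\tau))$. The first two claims follow from (5) by induction on $\tau$. In particular, the Hessian is $H+O(\eta\rho)$ on the convex hull of the inner iterates. Taylor's theorem gives

$$\nabla F(v_\tau+\rho u_\tau)=\eta\rho x_\tau+\rho Hu_\tau+\frac{\rho^2}2\nabla^3F[u_\tau,u_\tau]+O(\eta\rho^2+\rho^3),$$

which is (6). Multiplying displacements by $H+O(\eta\rho)$ gives (7) and the first part of (8).

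The derivative of $\pi$ is $\Pi+O(\eta\rho)$ on $[w,w^+]$. Thus $p^+-p=\alpha\Pi(v_k-w)+O(\alpha\eta^2\rho^2)$. Insert (6), and use $\Pi H=0$ and $\Pi x_\tau=O(\eta\rho)$, to obtain the formula for $D$. ∎

**Proof of Lemma 2.2.** We use two known facts.

1. The basin $\mathcal B\cup\Gamma$ is open, $\Phi$ is $C^1$ on it, and its derivative on $\Gamma$ is $\Pi$ (Arora et al., 2022, Lemma B.15; Li et al., 2022, Lemma 4.3). Since $\Phi$ is invariant under the flow, it is a submersion with $m$-dimensional fibers.
2. Let $p\in\Gamma$ and $\lambda_m(p)<\lambda'<\lambda_{m-1}(p)$. The points whose flow converges to $p$ at rate $O(\exp(-\lambda's))$ form an immersed manifold of dimension $m-1$. This is the strong stable manifold theorem (Hirsch et al., 1977).

Let $g$ be the gradient along a trajectory converging to $p$, and freeze $H,e,P$ at $p$. We have $\dot g=-\nabla^2F\,g$. Within distance $\ell$ of $p$, (5) gives

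$$\frac{d}{ds}\|Pg\|\le-\lambda_{m-1}\|Pg\|+O(\ell\|g\|),\qquad\frac d{ds}\langle e,g\rangle=-\lambda_m\langle e,g\rangle+O(\ell\|g\|).$$

Fix $\theta\in(0,1)$. For small $\ell$, the ratio $\|Pg\|/|\langle e,g\rangle|$ decreases at a fixed exponential rate whenever it lies in $[\theta,1/\theta]$. Since $\theta$ is arbitrary, the ratio tends to $0$ or to $\infty$.

In the first case the trajectory lies in $\mathcal B^+\cup\mathcal B^-$. In the second, $\|g\|\le\exp(-(\lambda_{m-1}-o(1))s)$, so the trajectory lies in the manifold of Fact 2. The exceptional set is therefore null in each fiber of $\Phi$, and it is null by Fubini's theorem.

Finally, a trajectory starting close enough to $p$ stays within distance $\ell$, because $\|g\|$ decays exponentially there. If it starts in the cone $\|Pg\|<\pm\frac12\langle e,g\rangle$, it stays in that cone and so belongs to $\mathcal B^\pm$. By continuity of the flow, $\mathcal B^\pm$ is open. It contains $p\pm se$ for small $s>0$. ∎

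### A.2 Proof of Theorem 3.1

Write $k=2q+1$ and $r=\kappa h/5$. Since $\gamma/h$ is uniformly Lipschitz, $\gamma\ge4r$ on a fixed compact neighborhood $K'$ of $K$ in $\Gamma$.

We choose small constants $\delta_1$, $\delta$ and $c_0$ in this order, then take $h\le\delta$ small and $\alpha\le c_0h^{q+1}$. Implied constants, and positive constants denoted by $c'$, do not depend on $\delta$ or $c_0$.

Call a point $w$ near $\Gamma$ with $p\in K'$ *aligned* if $\|x_0\|<\delta_1$ and

$$x_\tau\ne0,\qquad\|u_\tau-(-1)^\tau e\|<\delta_1\qquad(0\le\tau\le k-2).$$

Near an aligned point, $x_0,\dots,x_{k-1}$ are smooth functions of $w$. Define

$$\sigma=\langle e,x_0\rangle-q\gamma,\qquad\omega=\sigma+2r,\qquad z=Px_{k-1}.$$

The trapping region and its enlargement are

$$\mathcal T=\{w\text{ aligned}:-r\le\sigma\le\delta,\ \|z\|\le\omega\},$$

$$\mathcal T'=\{w\text{ aligned}:-\tfrac32r\le\sigma\le2\delta,\ \|z\|\le2\omega\}.$$

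On $\mathcal T'$ we have $r/2\le\omega=O(\delta)$, and hence $h=O(\omega)$.

**Lemma A.2.** *On $\mathcal T'$:*

*(a) $u_\tau=(-1)^\tau e+O(\omega)$ for $0\le\tau\le k-2$.*

*(b) $\langle e,x_{2i}\rangle=\sigma+(q-i)\gamma+O(\omega^2)$ for $0\le i\le q$.*

*(c) $\omega/2\le R_{2i}=O(\omega)$ and $R_{2i+1}=a+O(\omega)$ for $0\le i<q$.*

*Proof.* By (7), $x_{\tau+1}=x_\tau-Au_\tau+O(h)$. Alignment therefore puts $R_\tau$ within $O(\delta_1)$ of $0$ or $a$. Choose $\delta_1$ so that $R_\tau I-A$ then has a uniformly bounded inverse on $N\cap e^\perp$. Since

$$Px_{\tau+1}=(R_\tau I-A)Pu_\tau+O(h),\qquad\Pi u_\tau=O(h),$$

we get $\|Pu_\tau\|=O(\|Px_{\tau+1}\|+h)$. Backward induction from $\|Px_{k-1}\|\le2\omega$ proves (a).

Next, $\langle e,x_0\rangle=O(\omega)$. Together with (a) and (7), this gives $x_{2i}=O(\omega)$ and $x_{2i+1}=-ae+O(\omega)$ for $i<q$. Since $u_\tau$ is a unit vector, $\langle e,u_\tau\rangle=(-1)^\tau+O(\omega^2)$. Applying (7) twice yields

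$$\langle e,x_{2i+2}-x_{2i}\rangle=-\varepsilon a+\eta\lambda a-\rho\lambda\psi+O(\omega^2)=-\gamma+O(\omega^2).$$

This proves (b). For $i<q$ we have $\sigma+(q-i)\gamma\ge\sigma+4r\ge\omega$, which gives the remaining lower bound in (c). ∎

**Lemma A.3.** *Let $w\in\mathcal T$ and $p\in K$. Put $u=u_{k-1}$ and $B=A^{q+1}(A/a-I)^q$. Then $w^+\in\mathcal T'$, and*

$$\sigma^+=\sigma-\alpha\big(a\langle e,u\rangle+O(\delta)\big),\qquad z^+=z-\beta\big(Bu+O(\delta)\big),\tag{9}$$

*for a scalar $\beta$ with $c'\alpha\delta^{-q}\le\beta=O(c_0r)$. Both increments have norm at most $r/4$.*

*Proof.* Let $w(s)=w+s(v_k-w)$ for $0\le s\le\alpha$, and run the first $k-1$ inner steps from each $w(s)$. The vector $u$ and the matrix $B$ remain those at $s=0$. The first $2q$ directions cancel in pairs by Lemma A.2(a), so (6) gives

$$\frac{\dot w}{\eta\rho}=-Hu+O(\delta).$$

Suppose $w(s)\in\mathcal T'$. For $\tau\le k-2$, the Jacobian of the inner step is

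$$J_\tau=I-\eta_\tau\widehat H_\tau-\frac{1-\tau\varepsilon}{R_\tau}\widehat H_\tau(I-u_\tau u_\tau^\top)\nabla^2F(v_\tau),\qquad\widehat H_\tau=\nabla^2F(v_\tau+\rho u_\tau).$$

By Lemma A.2,

$$R_{2i}J_{2i}=-AP+O(\delta),\qquad J_{2i+1}=I-AP/a+O(\delta).$$

Since $(A/a-I)e=0$, it follows that

$$J_{2i+1}J_{2i}=R_{2i}^{-1}\big(A(A/a-I)+O(\delta)\big).$$

Put $\mu=\prod_{i<q}R_{2i}^{-1}$. By Lemma A.2(c), $c'\delta^{-q}\le\mu=O(r^{-q})$. The chain rule gives

$$\dot x_0=-Au+O(\delta),\qquad \dot x_{k-1}=\nabla^2F(v_{k-1})J_{k-2}\cdots J_0\frac{\dot w}{\eta\rho}=-\mu\big(Bu+O(\delta)\big).$$

The derivatives of $e$, $P$ and $\gamma$ along the segment are $O(\eta\rho)$, and $PB=B$ at $s=0$. Hence

$$\dot\sigma=-a\langle e,u\rangle+O(\delta),\qquad\dot z=-\mu\big(Bu+O(\delta)\big).\tag{10}$$

It remains to check that the segment stays in $\mathcal T'$. Up to a first exit, (10) shows that $\sigma$ and $z$ change by $O(\alpha r^{-q})=O(c_0r)$, which is at most $r/4$ for small $c_0$. Since $w\in\mathcal T$, the inequalities defining $\mathcal T'$ remain strict.

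Lemma A.2 also keeps $R_0,\dots,R_{k-2}$ above $r/4$, and it keeps $\|x_0\|$ and the alignment errors below $\delta_1/2$ when $\delta$ is small. The projection moves by $O(\eta\rho)$, so it stays in the interior of $K'$. By continuity, no exit occurs. Integrating (10) proves (9), with $\beta=\int_0^\alpha\mu\,ds$. ∎

**Invariance of $\mathcal T$.** Let $w\in\mathcal T$ and $p\in K$. Then $\omega\ge r$ and $|\sigma|\le\omega$. By Lemma A.2(b),

$$x_{k-1}=(\sigma+O(\omega^2))e+z,\qquad R_{k-1}\le3\omega.$$

First consider $\sigma$. If $|\sigma|\ge r/2$, then $|\sigma|\ge\omega/5$. Hence $\langle e,u\rangle$ has the sign of $\sigma$ and magnitude at least $1/18$. By (9), $\sigma$ moves toward zero by an amount between $c'\alpha$ and $r/4$. If $|\sigma|<r/2$, then $|\sigma^+|<r$. In both cases $-r\le\sigma^+\le\delta$.

Now consider $z$. If $\|z\|<\omega/2$, then

$$\|z^+\|\le\omega/2+r/4\le\omega-r/4\le\omega^+.$$

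Suppose instead that $\|z\|\ge\omega/2$. The eigenvalues of $B$ on $N\cap e^\perp$ are $\lambda_i^{2q+2}(\lambda_i^2/\lambda_j^2-1)^q$ for $i\ne j$. They are positive because $j=m$ or $q$ is even. Also $z\perp e$ and $\|\Pi z\|=O(\eta\rho\,\omega)$. Therefore

$$\frac{\langle z,Bu\rangle}{\|z\|}=\frac{\langle z,Bz\rangle}{\|z\|R_{k-1}}\ge c'.$$

Apply the inequality $\|z+y\|\le\|z\|+\langle z,y\rangle/\|z\|+\|y\|^2/(2\|z\|)$ to (9). For small $\delta$ and $c_0$, it gives

$$\|z^+\|\le\|z\|-\beta\big(c'-O(\delta)-O(c_0)\big)\le\omega-c'\beta/2.$$

Now $\beta$ is at least a constant times $\alpha\delta^{-q}$, while $|\omega^+-\omega|=O(\alpha)$. For small $\delta$ we conclude that $\|z^+\|\le\omega^+$. Thus $w^+\in\mathcal T$.

**Completion of the proof.** Set $\delta_0=\delta/2$. The orbit of $\delta_0e$ under $x\mapsto x-Ax/\|x\|$ alternates between $\delta_0e$ and $(\delta_0-a)e$, and this map is smooth near both points. By (7), condition (1) with small $c$ implies $w_0\in\mathcal T$.

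The iterates then stay in $\mathcal T$ until $p_t$ leaves $K$. The analysis of $\sigma$ shows that after $O(1/\alpha)$ iterations we have $|\sigma|\le r$ permanently, so $\omega=O(h)$. Lemma A.2 and (5) give the claims about $w_t$ and $u_{\tau,t}$. Substituting into (8) gives (2). ∎

### A.3 Proof of Theorem 3.3 and Corollary 3.4

In this subsection, $H,A,N,\Pi,e,P$ and $a=\lambda_m^2$ are frozen at $p_\infty$. We first study the limit of the rescaled dynamics.

A *model orbit* is a sequence $\xi_0,\dots,\xi_k\in N$ satisfying the following rules.

- If $\xi_\tau\ne0$, then $\xi_{\tau+1}=\xi_\tau-A\xi_\tau/\|\xi_\tau\|$.
- If $\xi_\tau=0$, then either $\xi_{\tau+1}=-Au$ for some unit vector $u\in N$, or the orbit *stops* and remains at $0$.

Let $\mathcal E(\xi)$ be the set of endpoints $\xi_k$ of model orbits starting at $\xi$. Limits of model orbits are model orbits, so $\mathcal E$ is locally bounded and has closed graph.

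**Lemma A.4.** *Assume (3), and let $M>\delta_0$. Every Lipschitz solution of*

$$\dot X\in\operatorname{conv}\mathcal E(X)-X\quad\text{a.e.},\qquad X(0)=Me,\tag{11}$$

*reaches $\delta_0e$ before time $M/a$.*

*Proof.* Let $a_i$ be the distinct eigenvalues of $A$ on $N$, with spectral projections $E_i$. Define the box

$$Q=\{\xi\in N:\|E_i\xi\|\le a_i\text{ for all }i\}.$$

Model orbits have three properties.

1. If $\xi_\tau\in Q\setminus\{0\}$, then $\xi_{\tau+1}\in\operatorname{int}Q$. Indeed, $E_i\xi_{\tau+1}=(1-a_i/R)E_i\xi_\tau$ with $R=\|\xi_\tau\|$. Its norm is at most $(1-a_i/R)a_i$ if $R\ge a_i$, and at most $a_i-R$ otherwise.
2. If $\xi_\tau=0$, then $\xi_{\tau+1}\in Q$.
3. If $\xi_\tau\ne0$ and $\xi_{\tau+1}=0$, then $A\xi_\tau=\|\xi_\tau\|\xi_\tau$, so $\xi_\tau\in\partial Q$.

In particular, $Q$ and $\operatorname{int}Q\setminus\{0\}$ are both invariant. Let $Z=\{lae:l=1,\dots,k-1\}$.

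*Regular points of the axis.* Let $y>0$ and $ye\notin Z$. The orbit from $ye$ follows $y\mapsto y-a\operatorname{sign}y$ and avoids zero before time $k$. Thus $\mathcal E$ is single-valued and smooth near $ye$, and it preserves the axis. By uniqueness for smooth differential equations, solutions through $ye$ stay on the axis locally.

The orbit never rises above $y$, and its total displacement is an odd multiple of $a$. Hence the velocity along $e$ is at most $-a$.

*Solutions cannot stall at $Z$.* We claim that every orbit from $\xi_0=lae\in Z$ has $\langle e,\xi_k\rangle<la$. Such an orbit has $\xi_l=0$, so $\xi_k\in Q$ and $\langle e,\xi_k\rangle\le a$. This settles $l\ge2$.

Let $l=1$ and suppose that $\langle e,\xi_k\rangle=a$. Then the orbit does not stop, and $\xi_k\in\partial Q$. Properties 1 and 3 give in turn

$$\xi_{k-1}=0,\qquad\xi_{k-2}\in\partial Q,\qquad\dots$$

Since $k$ is odd, this alternation ends with $\xi_1\in\partial Q$, contradicting $\xi_1=0$. The claim follows. By the closed graph property, $\langle e,\dot X\rangle\le-c'<0$ in a neighborhood of each point of $Z$.

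*Solutions cannot leave the axis at $Z$.* Let $\xi_0\ne lae$ be close to $lae\in Z$. Then $\xi_l$ is small, and it is nonzero for the following reason. On the axis, $\xi_l=\xi_0-lae$. Off the axis, some component $E_i\xi_0$ with $a_i>a$ is nonzero. By (3), $a_i>(k-1)a$, so the first $l$ factors multiplying that component are nonzero. Hence $\xi_l\in\operatorname{int}Q\setminus\{0\}$, and the orbit never meets zero.

Now suppose $X(s_0)=lae$. On a short interval $(s_0,s_1]$, the solution is close to $lae$, and it differs from $lae$ by the previous step. Let $a_i$ be the largest eigenvalue for which $E_iX$ is not identically zero on this interval, and suppose that $a_i>a$.

Orbits from $X(s)$ lie in the eigenspaces with eigenvalues at most $a_i$, and $\|\xi_0\|<a_i$. If $0<\|\xi_\tau\|<a_i$, then

$$\|\xi_{\tau+1}\|\le\max\{a_i-\|\xi_\tau\|,\ \|\xi_\tau\|-a\}<a_i.$$

All $k$ factors $1-a_i/\|\xi_\tau\|$ are therefore negative. Their product is negative because $k$ is odd. By (11), $\|E_iX\|$ is nonincreasing on the interval. It starts at zero, a contradiction.

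We have shown that the solution stays on the axis while its coordinate is positive. It spends zero time in $Z$ and has velocity at most $-a$ elsewhere. ∎

**Lemma A.5.** *Fix $M>\delta_0$. There is $\theta_0>0$ with the following property. If $h$, $\alpha$, $\|w-p_\infty\|$ and $\|x_0-Me\|$ are all at most $\theta_0$, then SALA started at $w$ reaches a point satisfying (1) within $O(1/\alpha)$ iterations. It moves by $O(\eta\rho)$ during that time.*

*Proof.* Suppose not, and take a sequence of counterexamples with $\theta_0\to0$. Interpolate $x_{0,t}$ linearly in the time $s=\alpha t\in[0,M/a]$. By (7) and (8), on any fixed bounded set the speed is at most $k\lambda_1^2+o(1)$. The paths are therefore uniformly bounded and Lipschitz, and $w_t$ moves by $O(\eta\rho)$. A subsequence converges uniformly to a path $X$, which lies in $N$ by (5).

By (7), every limit of inner sequences $(x_0,\dots,x_k)$ is a model orbit. The stopping rule covers the case of an exactly vanishing gradient. Thus, for late members of the subsequence and times close to $s$, the endpoint $x_k$ is arbitrarily close to $\mathcal E(X(s))$.

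Averaging (8) over short time intervals shows that $X$ satisfies (11) wherever it is differentiable. By Lemma A.4, $X$ reaches $\delta_0e$. Late members of the subsequence therefore reach a point satisfying (1), a contradiction. ∎

It remains to reach the starting conditions of Lemma A.5.

**The cone estimate.** Fix a large constant $M$, then a small $\theta>0$, and then a radius $\ell$ much smaller than $\theta$. Let $h\le\ell$, $\|w-p_\infty\|\le\ell$ and $g=\nabla F(w)$, and suppose that $\|g\|\ge M\eta\rho$. Put

$$b=\eta+\frac{\eta\rho}{\|g\|}\le\eta+\frac1M.$$

Each inner step has length $O(b\|g\|)$. For large $M$, the inner gradients $g_\tau$ therefore have norms in $[\|g\|/2,2\|g\|]$. All relevant Hessians equal $H+O(\ell)$, so

$$g_{\tau+1}=\Big(I-\eta_\tau H-\frac{\eta_\tau\rho}{\|g_\tau\|}H^2\Big)g_\tau+O(\ell b\|g\|).$$

It follows that $g^+=\varphi(H)g+O(\alpha\ell b\|g\|)$, where

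$$\varphi(y)=1-\alpha+\alpha\prod_{\tau<k}\Big(1-\eta_\tau y-\frac{\eta_\tau\rho}{\|g_\tau\|}y^2\Big).$$

For small $b$, the function $\varphi$ is positive and decreasing on $[0,\lambda_1]$, and

$$1-\varphi(\lambda_m)\ge c'\alpha b,\qquad\varphi(\lambda_m)-\varphi(\lambda_{m-1})\ge c'\alpha b,\qquad1-\varphi(\lambda_1)=O(\alpha b).$$

By (5), $\|\Pi g\|=O(\ell\|g\|)$. Hence

$$\|Pg^+\|\le\varphi(\lambda_{m-1})\|Pg\|+O(\alpha\ell b\|g\|),\qquad\langle e,g^+\rangle=\varphi(\lambda_m)\langle e,g\rangle+O(\alpha\ell b\|g\|).$$

When $\ell/\theta$ is small, the cone $\|Pg\|\le\theta\langle e,g\rangle$ is therefore preserved. The same estimates give, after reducing $c'$,

$$\|g^+\|\le\|g\|-c'\alpha\eta(\|g\|+\rho),\qquad\|w^+-w\|=O(\|g\|-\|g^+\|).\tag{12}$$

**Completion of the proof.** Since $w_0\in\mathcal B^+$, at some finite time its gradient flow is within $\ell^2/2$ of $p_\infty$, with gradient in the interior of the cone. On compact sets, SALA satisfies

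$$w^+=w-\alpha k\eta\big(\nabla F(w)+O(h)\big).$$

By the usual Euler error estimate, for small $h$ it reaches a point within $\ell^2$ of $p_\infty$, with gradient in the cone and of norm at least $M\eta\rho$. This takes $O(1/(\alpha\eta))$ iterations.

Continue until $\|g\|<M\eta\rho$ for the first time. By (12), the total further movement is $O(\ell^2)$, so the iterates stay in the ball of radius $\ell$ and their gradients stay in the cone. Also by (12), $\|g\|+\rho$ contracts by the factor $1-c'\alpha\eta$ at each iteration. This stage therefore takes $O(\log(1/\rho)/(\alpha\eta))$ iterations.

At its end, $\|x_0-Me\|=O(M(\theta+\alpha))$. For small $\theta$, $\ell$ and $h$, Lemma A.5 applies, and then Theorem 3.1 applies. These last two stages take $O(1/\alpha)$ iterations and move $w$ by $O(\eta\rho)$. Taking $\ell<\zeta/2$ small enough that the projections lie in the interior of $K$ proves Theorem 3.3.

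For Corollary 3.4, a large $C$ gives $\gamma\ge\varepsilon\lambda_m^2/2\ge h\lambda_m^2/4$ for both signs of $e$. Theorem 3.3 therefore applies on both $\mathcal B^+$ and $\mathcal B^-$. Lemma 2.2 finishes the proof. ∎

### A.4 Proof of Theorem 3.6

Here $\lambda=\lambda_1$ and $a=\lambda_1^2$, again evaluated at $p_t$. Define

$$\chi(s)=1-\alpha+\alpha\Big(1-\frac s{\bar\alpha}\Big)^{\lceil k/2\rceil}\Big(1-\frac s{2-\bar\alpha}\Big)^{\lfloor k/2\rfloor},\qquad0<s<2.$$

**The threshold.** For even $k$, $\chi(s)=1-\alpha+\alpha(1-s)^k\in[0,1)$ for every $\alpha\in(0,1]$.

Let $k=2q+1$. On $(0,\alpha]$ we have $\chi\in[1-\alpha,1)$. On $[2-\alpha,2)$, the function $\chi$ decreases strictly from $1-\alpha$ toward $-1$. On $(\alpha,2-\alpha)$, the product in $\chi$ has sign $(-1)^{q+1}$. By the weighted AM–GM inequality, its largest absolute value there is

$$W(\alpha)=\Big(1+\frac1k\Big)^{q+1}\Big(1-\frac1k\Big)^q\frac{(1-\alpha)^k}{\alpha^{q+1}(2-\alpha)^q}.$$

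Thus $|\chi|<1$ throughout $(0,2)$ exactly when $W<1$ for odd $q$, or $\alpha W/(2-\alpha)<1$ for even $q$.

Each of these two expressions is a constant times a product of positive powers of $(1-\alpha)/\alpha$ and $(1-\alpha)/(2-\alpha)$. Each therefore decreases strictly from $\infty$ to $0$, and (4) has a unique root. If $\alpha>\alpha_k$, then $|\chi|<1$ on $(0,2)$. If $\alpha<\alpha_k$, then $|\chi|>1$ on an open interval.

For $k=3$, equation (4) is $32(1-\alpha)^3=27\alpha^2(2-\alpha)$, with root $2/5$. For $k=5$, it is $3456(1-\alpha)^5=3125\alpha^2(2-\alpha)^3$, with root approximately $0.2315$. As $q\to\infty$, we have $W^{1/q}\to(1-\alpha)^2/(\alpha(2-\alpha))$, which crosses $1$ at $\alpha=1-1/\sqrt2$.

**Part (a).** Put $\varsigma_t=(-1)^{kt}$ and

$$\bar y=\begin{cases}\dfrac{\alpha a(1-q\varepsilon-q\eta\lambda)}{2-\alpha k\eta\lambda},&k=2q+1,\\[2mm] a/2,&k\text{ even}.\end{cases}$$

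In both cases $\bar y=\bar\alpha a/2+O(h)$. Define

$$y_t=\langle e,x_{0,t}\rangle,\qquad b_t=y_t-\varsigma_t\bar y,\qquad z_t=Px_{0,t}.$$

Suppose that $|b_t|$, $\|z_t\|$ and $h$ are at most a small constant $\delta$. By (7),

$$x_\tau=\begin{cases}\varsigma_t\bar\alpha ae/2+O(\delta),&\tau\text{ even},\\-\varsigma_t(2-\bar\alpha)ae/2+O(\delta),&\tau\text{ odd},\end{cases}\qquad Px_{\tau+1}=\Big(I-\frac A{R_\tau}\Big)Px_\tau+O(h).$$

Hence $\|Pu_\tau\|=O(\|z_t\|+h)$. Since $p_{t+1}-p_t=O(h^2)$, equation (8) gives

$$z_{t+1}=\chi(2A/a)z_t+O(\delta\|z_t\|+h).$$

We have $\Pi z_t=O(h)$, and $|\chi(2\lambda_i^2/\lambda_1^2)|$ is uniformly below $1$ on $K$ for $2\le i\le m$. For small $\delta$, therefore,

$$\|z_{t+1}\|\le(1-c')\|z_t\|+O(h).\tag{13}$$

Along $e$, summing (7) over the inner loop gives

$$\langle e,x_k\rangle=y_t-a\varsigma_t\sum_{\tau<k}(-1)^\tau(1-\tau\varepsilon)-\eta\lambda\big(ky_t-\lfloor k/2\rfloor a\varsigma_t\big)-\frac{k\rho\lambda\psi}2+O(\|z_t\|^2+h^2).$$

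The alternating sum is $1-q\varepsilon$ for odd $k$, and it is $0$ for even $k$ with $\varepsilon=0$. By (8) and the choice of $\bar y$,

$$b_{t+1}=(1-\alpha k\eta\lambda)b_t-\frac{\alpha k\rho\lambda\psi}2+O(\|z_t\|^2+h^2).\tag{14}$$

Iterating (13) and (14) yields

$$\|z_t\|\le(1-c')^t\|z_0\|+O(h),\qquad|b_t|\le|b_0|+O\Big(\|z_0\|^2+\frac{h^2+\rho\max_K|\psi|}\eta\Big).$$

When $c$ is small, the hypotheses make both bounds less than $\delta$. They therefore hold by induction until $p_t$ leaves $K$. After $O(\log(1/h))$ iterations, $z_t=O(h)$ and every inner direction is $\pm e+O(h)$. Equation (8) gives $D_t=\nabla_\Gamma\lambda_1+O(h)$.

**Part (b).** On a quadratic, the inner recursion is exactly

$$x_{\tau+1}=\Big(I-\eta_\tau H-\frac{1-\tau\varepsilon}{R_\tau}A\Big)x_\tau.$$

The outer map is odd and preserves the axis of $e$. Near $\alpha ae/2$, its restriction to that axis is affine, of the form $y\mapsto(1+O(h))y-\alpha a+O(h)$. It therefore has a symmetric two-cycle at $\pm(\alpha a/2+O(h))e$.

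At this cycle, the derivative of each $R_\tau$ in directions orthogonal to $e$ vanishes. The multiplier of one outer iteration along the $i$-th eigenvector is thus $\chi(2\lambda_i^2/\lambda_1^2)+O(h)$. Since $\alpha<\alpha_k$, there is an open interval $I\subset(0,1)$ on which $|\chi(2s^2)|>1$. If $\lambda_i/\lambda_1\in I$, the cycle is linearly unstable for small $h$. ∎

For the numbers in Remark 3.7, take $k=5$ and $\alpha=0.1$. Then $\chi(s)<-1$ exactly when $(10s-1)^3(1-s/1.9)^2>19$. The left side is log-concave on $(0.1,1.9)$ and exceeds $20$ at both $s=2(0.46)^2$ and $s=2(0.94)^2$.
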